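# Differentially Private Feature Selection: A Computational Price for Pure Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

How many sensitive records does it take to choose $k$ informative features? Maximizing mutual information in a Naive Bayes model is the running example of differentially private submodular maximization. The general theory solves it with about $k^{5/2}$ records under approximate privacy, and $k^3$ under pure privacy.

We determine the correct exponents, using algorithms whose approximation ratio is arbitrarily close to 1. For arbitrary datasets with balanced labels, the exponents are $3/2$ and $2$. If the records are drawn from a Naive Bayes model with probabilities bounded away from 0 and 1, then about $k$ records suffice under either notion of privacy, and approximate privacy achieves this in polynomial time. For pure privacy in polynomial time, the answer is $k^{4/3}$. The upper bound comes from a new selection mechanism. The matching lower bound assumes the bipartite planted clique conjecture, and applies even to algorithms that succeed with only constant probability.

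## 1 Introduction

A *Naive Bayes model* $P$ describes a label $Y\in\{0,1\}$ and features $X_1,\dots,X_m\in\{0,1\}$ that are independent given $Y$. The mutual information $f_P(S)=I(Y;X_S)$ is monotone and submodular in $S$ (Krause & Guestrin, 2005), and maximizing it is a standard way to select features. A dataset $D$ of $n$ labeled records determines such a model by counting frequencies. We write $f_D$ for the resulting objective.

Mitrovic et al. (2017) used this task to motivate private submodular maximization, and tested their algorithms on it with health survey data. We ask what the task itself requires.

**Problem 1.1.** *How large must $n$ be for a differentially private algorithm to find at most $k$ features carrying nearly the maximum information? Does the answer change if the algorithm must be efficient?*

An algorithm has *ratio* $\rho$ and *error* $\alpha$ if its output satisfies $\mathbb E[f(S)]\ge\rho\,\mathrm{OPT}-\alpha$, where $\mathrm{OPT}=\max_{|S|\le k}f(S)$. Fix a constant $0<\kappa\le 1/4$. We study two versions of the problem.

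- In the first, $D$ is any *balanced* dataset, meaning that both labels have frequency at least $\kappa$. The objective is $f_D$.
- In the second, $D$ is an i.i.d. sample from a *regular* model $P$, meaning that $\Pr[Y=1]$ and all $\Pr[X_v=1\mid Y=y]$ lie in $[\kappa,1-\kappa]$. The objective is $f_P$.

In both versions, privacy must hold on every input.

### 1.1 The sensitivity paradigm

General private algorithms see an objective through its sensitivity, which Mitrovic et al. bound by $O(k\log n/n)$ for $f_D$. Their greedy algorithm then has ratio $1-1/e$. Its error is $\tilde O(k^{5/2}/(\varepsilon n))$ under approximate privacy and $\tilde O(k^3/(\varepsilon n))$ under pure privacy. The sharper analyses of Gupta et al. (2010) and Ghazi et al. (2024) require an average of per-record submodular functions, and do not cover $f_D$.

With unlimited time, the exponential mechanism over all $k$-sets (McSherry & Talwar, 2007) has error $\tilde O(k^2/(\varepsilon n))$. A better sensitivity bound cannot lower this exponent. Indeed, if all features are zero, then switching them on in one positive record changes $f_D$ by $\Omega(k/n)$ when $k\le n$ (Lemma 2.3).

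### 1.2 Our contributions

| | Ratio | Approximate privacy | Pure privacy |
|---|---|---|---|
| Private greedy (Mitrovic et al., 2017) | $1-1/e$ | $k^{5/2}$ | $k^3$ |
| Exponential mechanism, unlimited time | $1$ | $k^2$ | $k^2$ |
| Balanced datasets, polynomial time | $1-\gamma$ | $k^{3/2}$ | $k^2$ |
| Regular models, unlimited time | $1-\gamma$ | $k$ | $k$ |
| Regular models, polynomial time | $1-\gamma$ | $k$ | $k^{4/3}$ |

Table 1: Records sufficient for small constant error, for constants $\varepsilon,\gamma>0$ and omitting logarithms. Every exponent in the last three rows is optimal at every constant ratio. Only the optimality of $4/3$ is conditional.

**Arbitrary datasets.** We sort features into a constant number of types and privately list the $k$ strongest of each type. The error is optimal up to a constant factor when $m$ is large and $\delta$ is small. The lower bound adapts the fingerprinting argument of Steinke & Ullman (2017) and their earlier use of group privacy (Steinke & Ullman, 2016).

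**A purely private selection mechanism.** On regular models, selecting features one at a time under pure privacy takes about $k^{3/2}$ records. We instead select them jointly, with an exponential mechanism whose normalizing constant is replaced by a stable, efficiently computable upper bound. The result is private in one direction only, and we make it fully private by subsampling, as in Ghazi et al. (2024). Hopkins et al. (2022) previously used convex relaxations to get efficient pure privacy for mean estimation. Their sample size is linear in the dimension, whereas ours is polylogarithmic in $m$.

**A computational barrier.** For constant $\varepsilon$, our mechanism has error $\tilde O(k/n+k^2/n^{3/2})$. The first term is statistically necessary. We show that the second is necessary for efficient, purely private algorithms, up to a factor $n^c$ for any $c>0$.

The closest earlier result is that of Georgiev & Hopkins (2022) on private sparse mean estimation. They derive hardness from robustness, which requires the private algorithm to succeed with very high probability. Our argument needs only constant success probability, and it separates pure from approximate privacy. It applies a packing argument (Hardt & Talwar, 2010) to datasets that merely *look* like samples from a model. We build these datasets by the method that Brennan & Bresler (2020) developed for robust sparse mean estimation.

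## 2 Preliminaries

Throughout, $k\le m$, $0<\varepsilon\le1$, $0\le\delta\le1/3$, and $0<\gamma\le1/10$. We put $\ell=\min\{k,\ln(1/\delta)\}$, so that $\ell=k$ when $\delta=0$. Hidden constants may depend on $\gamma$, $\kappa$ and $\rho$, except that $O(\gamma)$ hides an absolute constant. It therefore suffices to prove ratios of the form $1-O(\gamma)$. The notation $\tilde O$ hides powers of $\log(mn)$, and of $\log(1/\delta)$ under approximate privacy. Information is measured in nats, and $h$ is the binary entropy.

**Definition 2.1.** An algorithm $M$ is *$(\varepsilon,\delta)$-differentially private* if $\Pr[M(D)\in E]\le e^\varepsilon\Pr[M(D')\in E]+\delta$ for every event $E$ and all $D,D'$ differing in one record. Privacy is *pure* if $\delta=0$ and *approximate* otherwise.

For datasets differing in $g$ records, the same inequality holds with parameters $(g\varepsilon,\,ge^{g\varepsilon}\delta)$. This is *group privacy*.

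**Proposition 2.2** (Sparse vector; see Dwork & Roth, 2014, Section 3.6). *An $(\varepsilon,\delta)$-private algorithm can compare $Q$ adaptively chosen queries of sensitivity 1 with a threshold, stopping after $c\le Q$ positive answers. With probability $1-1/n$, it answers correctly every query whose distance from the threshold is at least*
$$\tau=O\big(\min\{c,\sqrt{c\ln(1/\delta)}\}\,\ln(Qn)/\varepsilon\big).$$

**Channels.** A feature is described by its *channel* $\theta=(\theta_0,\theta_1)$, where $\theta_y=\Pr[X=1\mid Y=y]$. If $\Delta=\theta_1-\theta_0$ is positive, define
$$a=\frac{\Delta}{1-\theta_0},\qquad b=\frac{\Delta}{\theta_1},\qquad s(\theta)=ab.$$
If $\Delta<0$, use the values for the complemented feature. If $\Delta=0$, set all three to zero. We call $s(\theta)\in[0,1]$ the *strength* of $\theta$.

Let $r_t=(1-t)\theta_0+t\theta_1$. When $\Pr[Y=1]=\pi$, the feature carries information $J_\theta(\pi)=h(r_\pi)-(1-\pi)h(\theta_0)-\pi h(\theta_1)$. This vanishes at $\pi=0,1$, so integrating $F_\theta=-J_\theta''$ gives
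$$J_\theta(\pi)=\int_0^1 g_\pi(t)F_\theta(t)\,dt,\qquad F_\theta(t)=\frac{\Delta^2}{r_t(1-r_t)}=\frac{s(\theta)}{(1-at)(1-b(1-t))},\tag{1}$$
where $g_\pi(t)=\min\{t(1-\pi),\pi(1-t)\}$. In particular, $F_\theta(t)\le s(\theta)/(t(1-t))$.

For a list of channels $\Theta=(\theta^1,\dots,\theta^k)$, let $I_\pi(\Theta)$ be the information carried by conditionally independent features with these channels. We write $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. Over product distributions, $1-H^2/2$ is multiplicative and $H^2$ is subadditive.

**Lemma 2.3.** *Let $\Theta$ have total strength $\Sigma$, and let $\Pi$ be the posterior probability of $Y=1$ given its features. Then:*

1. $\mathbb E\sqrt{\Pi(1-\Pi)}\le\frac12e^{-\Sigma/8}$.
2. $\pi(1-\pi)(1-e^{-\Sigma/8})\le I_\pi(\Theta)\le\Sigma$.
3. $I_\pi(\Theta)\ge h(\pi)-e^{-\Sigma/8}$.

*Proof.* For any two class-conditional laws $P_0,P_1$, the integral formula in (1) holds with $F(t)=\sum_x(P_1-P_0)^2/((1-t)P_0+tP_1)$. Comparing the denominator with $(\sqrt{P_0}+\sqrt{P_1})^2$ gives $F(t)\ge H^2(P_0,P_1)$ and $F(1/2)\le4H^2(P_0,P_1)$.

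A single channel has $s\le F(1/2)$, and hence $1-H^2/2\le e^{-s/8}$. The whole list therefore has $1-H^2/2\le e^{-\Sigma/8}$. Part 1 follows because $\mathbb E\sqrt{\Pi(1-\Pi)}=\sqrt{\pi(1-\pi)}\,(1-H^2/2)$.

The lower bound in part 2 follows from $F\ge H^2$ and $\int g_\pi=\pi(1-\pi)/2$. The upper bound follows from subadditivity of information, since $g_\pi(t)\le t(1-t)$ gives $J_\theta\le s(\theta)$. Part 3 follows from part 1 and $h(x)\le2\sqrt{x(1-x)}$. □

**Lemma 2.4.** *Let $\Theta=(\theta^j)$ and $\Phi=(\phi^j)$ be lists of $k$ channels. Let $\Pi_j$ be the posterior given features with channels $\phi^1,\dots,\phi^{j-1},\theta^{j+1},\dots,\theta^k$. Then*
$$I_\pi(\Phi)-I_\pi(\Theta)=\sum_j\mathbb E\big[J_{\phi^j}(\Pi_j)-J_{\theta^j}(\Pi_j)\big],\qquad \sum_j\mathbb E\,J_{\theta^j}(\Pi_j)\le I_\pi(\Theta).$$

*Proof.* By the chain rule, adding a channel $\chi$ to the features defining $\Pi_j$ gains $\mathbb EJ_\chi(\Pi_j)$. The first sum therefore telescopes. By submodularity, $\mathbb EJ_{\theta^j}(\Pi_j)$ is at most the gain of $\theta^j$ over $\theta^{j+1},\dots,\theta^k$ alone. These gains sum to $I_\pi(\Theta)$. □

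**Lemma 2.5.** *Let $P,Q$ be joint laws of $(X,Y)$ with label probabilities in $[\kappa,1-\kappa]$. Their mutual informations satisfy*
$$\big|\sqrt{I(P)}-\sqrt{I(Q)}\big|\le\sqrt{2+\ln(1/\kappa)}\;H(P,Q).$$
*Consequently, $I(Q)\ge(1-\gamma)I(P)-O(H^2(P,Q))$.*

*Proof.* Let $(\pi_0,\pi_1)$ be the label distribution of $P$. For $A_0,A_1\ge0$, put
$$\psi(A)=\sum_yA_y\lambda_y,\qquad \lambda_y=\ln\frac{A_y}{\pi_y(A_0+A_1)}\le\ln\frac1\kappa .$$
Then $\sum_x\psi(P(x,\cdot))=I(P)$, while $\sum_x\psi(Q(x,\cdot))=I(Q)+\mathrm{KL}(Q_Y\|P_Y)\ge I(Q)$.

We have $\partial\psi/\partial A_y=\lambda_y$ and $\psi=\sum_yA_y(\lambda_y-1+e^{-\lambda_y})$. The standard inequality $x^2\le(2+x_+)(x-1+e^{-x})$ now gives
$$\sum_y\Big(\frac{\partial\sqrt\psi}{\partial\sqrt{A_y}}\Big)^2=\frac{\sum_yA_y\lambda_y^2}{\psi}\le2+\ln\frac1\kappa$$
wherever $A_0,A_1,\psi>0$. By continuity, $\sqrt\psi$ is $\sqrt{2+\ln(1/\kappa)}$-Lipschitz in $(\sqrt{A_0},\sqrt{A_1})$. The triangle inequality in $\ell_2$ then bounds $\sqrt{I(Q)}-\sqrt{I(P)}$ as claimed. Exchanging $P$ and $Q$ gives the other direction. The last assertion uses $2xy\le\gamma x^2+y^2/\gamma$. □

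## 3 Feature Selection on Arbitrary Datasets

Put $\nu=(\gamma\kappa/56)^2$. The *type* of a channel is the pair
$$\big(\lfloor\gamma^{-1}\ln(1-a+\nu)\rfloor,\ \lfloor\gamma^{-1}\ln(1-b+\nu)\rfloor\big).$$
There are $T=O(1)$ types. To measure how well a channel $\theta$ describes a feature $v$, we use the query
$$d(v,\theta)=\max_{y}\Big|\sum_{i:\,y_i=y}(x_{iv}-\theta_y)\Big|,$$
which has sensitivity 1.

---

**Algorithm 1** Private Shortlist

**Input:** Dataset $D$, cardinality $k$, privacy parameters $\varepsilon,\delta$
**Output:** At most $k$ features

1. Add Laplace noise of scale $2/(\varepsilon n)$ to the frequency of label 1. Clip the result to $[\kappa,1-\kappa]$ and call it $\tilde\pi$.
2. Start the sparse vector algorithm with parameters $(\varepsilon/2,\delta)$, $c=\min\{Tk,m\}$ and $Q=m(n+1)^2$. Let $\tau$ be its accuracy.
3. For each $\theta\in\{0,\frac1n,\dots,1\}^2$ in order of decreasing strength, and each unlisted feature $v$:
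   - If fewer than $k$ listed features have a tag of the same type as $\theta$, ask whether $d(v,\theta)\le\tau+1$.
   - On a positive answer, list $v$ with *tag* $\theta$.
4. For every $(k_1,\dots,k_T)$ summing to $k$, form a candidate set from the first $k_j$ listed features of each type $j$, if they exist.
5. Estimate $I_{\tilde\pi}$ of each candidate's tags to within $1/n$. Return the best candidate, or $\emptyset$ if there is none.

---

There are at most $(k+1)^T$ candidates. Step 5 can be done in polynomial time, with failure probability $1/n$, by averaging posterior entropies over simulated feature vectors.

**Theorem 3.1.** *Algorithm 1 is $(\varepsilon,\delta)$-differentially private. For every balanced dataset $D$,*
$$\mathbb E[f_D(S)]\ge(1-O(\gamma))\,\mathrm{OPT}-O\Big(\frac{k^{3/2}\sqrt\ell\,\log(mn)}{\varepsilon n}\Big).$$
*Moreover, if $D$ is sampled from a regular model $P$, then*
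$$\mathbb E[f_P(S)]\ge(1-O(\gamma))\,\mathrm{OPT}-O\Big(\frac{k\log(mn)}n+\frac{k^2\ell\log^2(mn)}{\varepsilon^2n^2}\Big).$$

The proof rests on the fact that, within a type, stronger channels are nearly always as good.

**Lemma 3.2.** *Let $\pi\in[\kappa,1-\kappa]$. If each $\phi^j$ has the same type as $\theta^j$ and at least its strength, then $I_\pi(\Phi)\ge(1-9\gamma)I_\pi(\Theta)$.*

We first deduce the theorem.

*Proof of Theorem 3.1.* Only Steps 1–3 read the data, so privacy follows by composition. Note that $\tau=O(\sqrt{k\ell}\log(mn)/\varepsilon)$. Assume that Steps 3 and 5 are accurate and that the noise in Step 1 is $O(\log n/(\varepsilon n))$. This fails with probability $O(1/n)$, which costs $O(1/n)$ in expectation.

Fix an optimal set $S^*$ of size $k$. Define the *proxy* of a feature to be its tag if it is listed, and otherwise the grid point nearest its fitted channel. Every proxy $\theta$ of a feature $v$ has $d(v,\theta)\le2\tau+1$.

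If $v$ is unlisted, then it would have passed the test at its proxy. So $k$ features with tags of that type, all at least as strong, had already been listed. Let $k_j$ count the proxies of type $j$ in $S^*$. The candidate for $(k_1,\dots,k_T)$ therefore exists, and its tags can be matched to the proxies of $S^*$ as Lemma 3.2 requires. Hence
$$I_{\tilde\pi}(\text{proxies of }S)\ge(1-9\gamma)\,I_{\tilde\pi}(\text{proxies of }S^*)-2/n.\tag{2}$$

Let $n_y$ count the records with label $y$. Proxy and fitted probabilities in class $y$ differ by at most $(2\tau+1)/n_y$, and Bernoulli laws satisfy $H^2\le2|p-q|$. On any $k$ features, the proxy model and the fitted model thus have
$$H^2=O\Big(\frac{\log n}{\varepsilon n}+\sum_y\frac{n_y}n\cdot\frac{k\tau}{n_y}\Big)=O(k\tau/n).$$
Applying Lemma 2.5 to both sides of (2) proves the first bound.

Now suppose $D$ is sampled from a regular model. With probability $1-O(1/n)$, both $n_y\ge\kappa n/2$, and all fitted probabilities are within $O(\sqrt{\log(mn)/n})$ of the true ones. Bernoulli laws with $p\in[\kappa,1-\kappa]$ satisfy $H^2\le2(p-q)^2/\kappa$. So the proxy model and the true model have $H^2=O(k\tau^2/n^2+k\log(mn)/n)$ on any $k$ features. The second bound follows from (2) and Lemma 2.5. □

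*Proof of Lemma 3.2.* Fix $j$, and let $(a,b)$ and $(a',b')$ be the parameters of $\theta^j$ and $\phi^j$. For $t\in[\nu,1-\nu]$ we have
$$|a-a'|\le2\gamma(1-a+\nu)\le4\gamma(1-at),$$
and similarly $|b-b'|\le4\gamma(1-b(1-t))$. By (1), $F_{\phi^j}\ge(1-8\gamma)F_{\theta^j}$ on this interval. Outside it, we use
$$g_x(t)F_{\theta^j}(t)\le s(\theta^j)\sqrt{\frac{x(1-x)}{t(1-t)}}.$$
Integrating gives, for every $x\in[0,1]$,
$$J_{\phi^j}(x)\ge(1-8\gamma)J_{\theta^j}(x)-6\sqrt\nu\,s(\theta^j)\sqrt{x(1-x)}.$$

Let $\Sigma$ be the total strength of $\Theta$. The features defining $\Pi_j$ have total strength at least $\Sigma-1$. By Lemmas 2.4 and 2.3,
$$I_\pi(\Phi)\ge(1-8\gamma)I_\pi(\Theta)-3\sqrt\nu\,\Sigma\,e^{-(\Sigma-1)/8}.$$
Since $xe^{-x}\le1-e^{-x}$, the subtracted term is at most $28\sqrt\nu\,(1-e^{-\Sigma/8})$. By Lemma 2.3, this is at most $56\sqrt\nu\,I_\pi(\Theta)/\kappa=\gamma I_\pi(\Theta)$. □

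### 3.1 A matching lower bound

**Theorem 3.3.** *Fix $\rho\in(0,1]$. Let $k$ be sufficiently large, $m\ge k^2$, $n\ge2k$ and $0\le\delta\le n^{-4}$. Every $(\varepsilon,\delta)$-private algorithm with ratio $\rho$ on balanced datasets has error*
$$\Omega\Big(\min\Big\{1,\ \frac{k^{3/2}\sqrt\ell\,\log m}{\varepsilon n}\Big\}\Big).$$

*Proof.* Put $\vartheta=\rho/1000$, $d=\lfloor\frac14\log_2m\rfloor$ and $n_1=\lceil n/2\rceil$. Choose positive integers $g\le\lceil\vartheta^2\ell/\varepsilon\rceil$ and $N\le d\sqrt{k/\ell}$ to maximize $\eta=kgN/n_1$ subject to $\eta\le1$. Incrementing either integer at most doubles $\eta$, so $\eta$ has at least the order of the claimed bound.

For each feature $v$, independently draw $p_v\sim\mathrm{Beta}(1,d)$. Then draw $N$ bits $X_{iv}$ of mean $p_v$, and let $c_v$ be their sum. The dataset contains $g$ positive copies of each row of $X$. Pad it with all-zero records so that $n_1$ of its $n$ records are positive. Feature $v$ then has strength $gc_v/n_1$.

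The events $c_v\ge N/2$ are independent, and each has probability at least $2^{-d-1}\ge m^{-1/4}/2$. With probability at least $1/2$, at least $k$ of them occur. Lemma 2.3 gives
$$\mathbb E[\mathrm{OPT}]\ge\tfrac12\cdot\tfrac29\,(1-e^{-\eta/16})\ge\eta/153.$$

Let $S$ be the output, and put $W_i=\sum_{v\in S}(X_{iv}-p_v)\le k$. If the algorithm were run with row $i$ resampled, Hoeffding's inequality would give the tail bound $e^{-2t^2/k}$ for this sum. Since $g\varepsilon\le\vartheta^2\ell+1$ and $ge^{g\varepsilon}\delta\le e/n^2$, group privacy gives
$$\Pr[W_i>t]\le e^{\vartheta^2\ell+1-2t^2/k}+e/n^2\qquad(t\ge0).$$
Capping this bound at 1 and integrating over $[0,k]$, we get $\mathbb EW_i\le\vartheta\sqrt{k\ell}+3\sqrt k\le2\vartheta\sqrt{k\ell}$. Here we used that $\ell$ is large when $k$ is.

On the other hand, $\mathbb E[p_v\mid X]=(1+c_v)/(1+d+N)$, so
$$\sum_i\mathbb EW_i=\mathbb E\sum_{v\in S}\frac{(1+d)c_v-N}{1+d+N}.$$
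Rearranging,
$$\mathbb E\sum_{v\in S}c_v\le Nk\Big(\frac1{1+d}+\Big(1+\frac N{1+d}\Big)\,2\vartheta\sqrt{\ell/k}\Big)\le5\vartheta Nk.$$
By Lemma 2.3, $\mathbb E[f_D(S)]\le5\vartheta\eta$. The error is therefore at least $(\rho/153-5\vartheta)\eta=\Omega(\eta)$. □

## 4 Pure Privacy for Regular Models

On regular models, Theorem 3.1 needs about $k$ records under approximate privacy, but about $k^{3/2}$ under pure privacy. We now improve the latter bound.

**Theorem 4.1.** *There is a polynomial-time, $(\varepsilon,0)$-differentially private algorithm that, given a sample from any regular model $P$, achieves*
$$\mathbb E[f_P(S)]\ge(1-O(\gamma))\,\mathrm{OPT}-\tilde O\Big(\frac k{\varepsilon n}+\frac{k^2}{(\varepsilon n)^{3/2}}\Big).$$
*Moreover, with unlimited running time the second error term can be removed.*

### 4.1 The selection mechanism

Let $Z$ be a matrix with rows $z_1,\dots,z_N\in[-1,1]^m$. We want $k$ columns whose means are nearly the largest in absolute value. Write $Z_S$ for the submatrix with columns $S$. The mechanism uses a function $K$, which is one of
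$$K_{\rm exact}(Z)=\max_{|S|=k}\|Z_S\|_{\rm op}^2,$$
$$K_{\rm sdp}(Z)=\max\Big\{\langle M,Z^\top Z\rangle:\ M\succeq0,\ \operatorname{tr}M\le1,\ \sum_{u,v}|M_{uv}|\le k\Big\}.$$
The second is the relaxation of d'Aspremont et al. (2007), and $K_{\rm sdp}\ge K_{\rm exact}$. Neither function decreases when a row is added.

Let $\sigma$ range over vectors in $\{-1,0,1\}^m$ with exactly $k$ nonzero entries. For $\beta>0$ and row weights $w\in[0,1]^N$, define
$$L(w)=\ln\sum_\sigma\exp\Big(\beta\sum_iw_i\langle z_i,\sigma\rangle\Big),$$
$$\Psi(Z)=\max_{w\in[0,1]^N}\Big\{L(w)-\sum_i(1-w_i)+\beta^2K(Z)\sum_iw_i(1-w_i)\Big\}.\tag{3}$$
Clearly $\Psi(Z)\ge L(\mathbf 1)$. The middle term in (3) allows any row to be deleted at unit cost. The last term will make the problem concave, by a device from 0–1 programming (Hammer & Rubin, 1970).

---

**Algorithm 2** Joint Selection

**Input:** Matrix $Z$, cardinality $k$, parameter $\beta$
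**Output:** A vector $\sigma$, or $\bot$

1. Compute a number $\hat\Psi\in[\Psi(Z),\Psi(Z)+\gamma]$.
2. Draw $\sigma$ with probability $G(\sigma)=\exp\big(\beta\sum_i\langle z_i,\sigma\rangle-L(\mathbf 1)\big)$.
3. Return $\sigma$ with probability
$$(1-\gamma)\exp\Big(L(\mathbf 1)-\hat\Psi-\sum_i(\beta\langle z_i,\sigma\rangle-1)_+\Big).$$
Otherwise return $\bot$.

---

**Lemma 4.2.** *Adding a row to $Z$ multiplies the probability of each output by at most $1/\gamma$.*

*Proof.* The output $\bot$ always has probability at least $\gamma$. The output $\sigma$ has probability
$$(1-\gamma)\exp\Big(\sum_i\min\{\beta\langle z_i,\sigma\rangle,1\}-\hat\Psi\Big).$$
A new row increases the sum by at most 1. It decreases $\Psi$ by at most 1, since we may give it weight zero and $K$ does not decrease. The ratio is thus at most $e^{2+\gamma}\le1/\gamma$. □

**Lemma 4.3.** *The objective in (3) is concave in $w$. With $K=K_{\rm sdp}$, Algorithm 2 runs in polynomial time on every input.*

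*Proof.* Fix $w$ and put $c=\sum_iw_iz_i$. The Hessian of $L$ is $\beta^2Z\operatorname{Cov}(\sigma)Z^\top$, where $\sigma$ has probability proportional to $e^{\beta\langle c,\sigma\rangle}$. Such a $\sigma$ can be generated by choosing its support $S$ with probability proportional to $\prod_{v\in S}\cosh(\beta c_v)$, and then attaching independent signs of mean $\tanh(\beta c_v)$.

For $u\ne v$, the events $u\in S$ and $v\in S$ are nonpositively correlated. This is the inequality $e_{k-2}e_k\le e_{k-1}^2$ for the elementary symmetric polynomials of the other $m-2$ weights. Put $p_v=\Pr[v\in S]$. Since $|S|$ is constant,
$$\sum_{u\ne v}|\operatorname{Cov}(\sigma_u,\sigma_v)|\le-\sum_{u\ne v}\operatorname{Cov}(1_{u\in S},1_{v\in S})=\operatorname{Var}(1_{v\in S})\le p_v.$$
Also $\operatorname{Var}(\sigma_v)\le p_v$. Diagonal dominance gives $\operatorname{Cov}(\sigma)\preceq2\operatorname{diag}(p)$, and hence
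$$\nabla^2L\preceq2\beta^2\,\mathbb E[Z_SZ_S^\top]\preceq2\beta^2K(Z)\,\mathrm{Id}.$$
The last term of (3) has Hessian $-2\beta^2K(Z)\,\mathrm{Id}$, which proves concavity.

Dynamic programming on elementary symmetric polynomials evaluates $L$ and its gradient, and samples from $G$. To compute $\hat\Psi$, first overestimate $K_{\rm sdp}$ by at most $\gamma/(\beta^2N)$. This preserves concavity and raises the maximum by at most $\gamma/4$. Then solve the concave program to the remaining accuracy. □

We next show that rejection is rare on product data. Call $S$ a *$\xi$-top set* for a vector $\mu$ if $|\mu_v|\ge|\mu_u|-\xi$ for all $v\in S$ and $u\notin S$. Let $m_k(\mu)$ be the sum of the $k$ largest values of $\mu_v^2$.

**Lemma 4.4.** *Fix a constant $B\ge1$. Let $N_0\ge k$ and $N_0/4\le N\le2N_0$. Suppose the rows of $Z$ are i.i.d., with independent coordinates and mean $\mu$. For a large constant $C=C(B,\gamma)$, set*
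$$\beta^{-2}=C\ln^2(mN_0)\cdot\begin{cases}N_0&\text{if }K=K_{\rm exact},\\ N_0+k\sqrt{N_0}&\text{if }K=K_{\rm sdp}.\end{cases}$$

1. *With probability $1-O(1/m)$, the support drawn in Step 2 is a $\xi$-top set for $\mu$, where $\xi=O(\log m/(\beta N_0))$.*
2. *If $m_k(\mu)\le B$, then the output is $\bot$ with probability at most $3\gamma+O(1/m)$.*

*Proof.* Put $c=\sum_iz_i$. Swapping $v$ for $u$ in the support shows that
$$\Pr[v\in S,\ u\notin S\mid Z]\le\frac{\cosh(\beta c_v)}{\cosh(\beta c_u)}\le2e^{-\beta(|c_u|-|c_v|)}.$$
Take a union bound over pairs with $|c_u|-|c_v|\ge3\ln m/\beta$. Also, $\|c/N-\mu\|_\infty=O(\sqrt{\log m/N})$ with probability $1-O(1/m)$. These two facts give part 1. We prove part 2 in three steps.

*The value of $K$.* Write $Z=\mathbf 1\mu^\top+E$, so that $Z^\top Z\preceq2N\mu\mu^\top+2E^\top E$.

An $N\times k$ matrix with independent, centered, bounded entries has norm $O(\sqrt N+\sqrt k+t)$ with probability $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). A union bound over column sets gives $K_{\rm exact}=O(NB+k\log m)$.

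For $K_{\rm sdp}$, split $\mu$ into its $k$ largest entries and the rest. The latter have squares at most $B/k$, so every feasible $M$ has $\mu^\top M\mu\le2B+2k(B/k)=4B$. The diagonal entries of $E^\top E$ are at most $4N$. By Hoeffding's inequality, its other entries are $O(\sqrt{N\log m})$. Thus $K_{\rm sdp}=O(NB+k\sqrt{N\log m})$.

In either case, $\beta^2K(Z)\le1/2$ with probability $1-O(1/m)$.

*The contribution of one row.* Put $U_i(\sigma)=\beta\langle z_i,\sigma\rangle$ and $t=2\ln(18N/\gamma)$. Our choice of $\beta$ ensures $(t+2)\beta\sqrt{kB}\le1$. For fixed $\sigma$ we have $|\langle\mu,\sigma\rangle|\le\sqrt{kB}$, so Hoeffding's lemma gives
$$\mathbb E\,e^{(t+2)|U_i(\sigma)|}\le2e^{3/2}<9.$$

Let $G_i$ be the distribution in Step 2 with row $i$ omitted. It is independent of $z_i$. By Jensen's inequality,
$$G(\sigma)=\frac{G_i(\sigma)\,e^{U_i(\sigma)}}{\mathbb E_{\sigma'\sim G_i}e^{U_i(\sigma')}}\le G_i(\sigma)\,\mathbb E_{\sigma'\sim G_i}e^{U_i(\sigma)-U_i(\sigma')}.$$
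Hölder's inequality over $z_i$ now yields $\mathbb E_Z\mathbb E_{\sigma\sim G}\,e^{t|U_i(\sigma)|}\le9$. Hence each of the events $|U_i(\sigma)|>1/2$ and $|\mathbb E_GU_i|>1/2$ has probability at most $9e^{-t/2}$. With probability $1-\gamma$, none of these $2N$ events occurs.

*Acceptance.* Suppose the conclusions of both steps hold. At $w=\mathbf 1$, the $i$th partial derivative of the objective in (3) is
$$\mathbb E_GU_i+1-\beta^2K(Z)\ge0.$$
By concavity, $w=\mathbf 1$ is a maximizer, so $\Psi(Z)=L(\mathbf 1)$. The sum in Step 3 vanishes. The vector $\sigma$ is therefore returned with probability at least $(1-\gamma)e^{-\gamma}\ge1-2\gamma$. □

### 4.2 Proof of Theorem 4.1

For $k$ below any fixed constant, the theorem follows from Theorem 3.1. Assume from now on that $k$ is sufficiently large.

**Forming the matrix.** Split the records into consecutive blocks of constant length $B_1$. A block is *usable* if it has a positive record and at least $B_2+1$ negative records, where $B_2$ is another constant. In a usable block, let $x^+$ and $x^-$ be the first positive and first negative records. Let $\hat q_v$ be the frequency of feature $v$ in the next $B_2$ negative records, clipped to $[\kappa,1-\kappa]$. The block produces a row with entries
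$$z_v=\sqrt{\frac\kappa2}\cdot\frac{x_v^+-x_v^-}{\sqrt{\hat q_v(1-\hat q_v)}}\in[-1,1].$$
Given the labels, these rows are i.i.d. with independent coordinates. Call their mean $\mu$.

Write $F_v,\Delta_v,s_v$ for the quantities of Section 2 associated with the true channel of $v$. Choose $B_2$ so large that $|\mu_v|=(1\pm\gamma)\sqrt{\kappa F_v(0)/2}$ in every regular model. Then choose $B_1$ so that a block is usable with probability at least $1/2$. By regularity and (1), the quantities $\mu_v^2$, $\Delta_v^2$, $s_v$ and $F_v(t)$ are within constant factors of one another. Furthermore,
$$F_v(t)=(1\pm O(\gamma))\,\frac{2\mu_v^2}\kappa\quad\text{for all }t,\qquad\text{whenever }|\Delta_v|\le\gamma\kappa.\tag{4}$$
By Lemma 2.3(3), there is a constant $B_0\ge1$ such that
$$\sum_{v\in S}\mu_v^2\ge B_0/4\quad\Longrightarrow\quad f_P(S)\ge(1-\gamma)h(\pi)\ge(1-\gamma)\,\mathrm{OPT}.\tag{5}$$

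**The algorithm.** Let $\mathcal J$ consist of $k$ and all powers of two below $k$, including 1. Put $q=\varepsilon\gamma/(2|\mathcal J|)$ and $N_0=q\lfloor n/B_1\rfloor$. If $N_0<k$, the claimed bound is trivial and we return $\emptyset$.

For each $j\in\mathcal J$, keep every row independently with probability $q$. Run Algorithm 2 on the kept rows with cardinality $j$, taking $\beta$ from Lemma 4.4 with $B=2B_0$. Return the support obtained for the largest $j$ that did not give $\bot$, or $\emptyset$ if there is none.

**Privacy.** Neighboring datasets differ in one block. Consider one run, and let $p^\circ$ be the probability of a given output when that block is discarded. By Lemma 4.2, the probability of this output on either dataset lies between $(1-q)p^\circ$ and $(1-q+q/\gamma)p^\circ$. The ratio of these bounds is at most $1+2q/\gamma\le e^{\varepsilon/|\mathcal J|}$. Composing the runs gives $(\varepsilon,0)$-privacy.

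**Utility.** Let $\xi$ be the largest of the accuracies in Lemma 4.4 over $j\in\mathcal J$. Then
$$k\xi^2=\tilde O\big(k/N_0+k^2/N_0^{3/2}\big),$$
and the second term is absent if we use $K_{\rm exact}$. Since $N_0=\Omega(\varepsilon n/\log k)$, it suffices to prove error $O(k\xi^2)$. We may assume $k\xi^2\le1/4$.

Let $j^*$ be the least $j\in\mathcal J$ with $m_j(\mu)\ge B_0$, or $k$ if there is none. Then $m_{j^*}(\mu)\le2B_0$. By a Chernoff bound and Lemma 4.4, with probability $1-O(\gamma)$ every run draws a $\xi$-top set and run $j^*$ accepts. In this event the output $S$ is a $\xi$-top set of size at least $j^*$.

If $m_{j^*}(\mu)\ge B_0$, then $\|\mu_S\|_2\ge\sqrt{B_0}-\xi\sqrt k\ge\sqrt{B_0}/2$, and (5) finishes the proof.

Otherwise $|S|=k$ and $m_k(\mu)<B_0$. Every $u\notin S$ then has $|\mu_u|\le\sqrt{B_0/k}+\xi=O(k^{-1/2})$, so (4) applies to $u$. We claim that for all $v\in S$, $u\notin S$ and $t\in[0,1]$,
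$$F_v(t)\ge(1-O(\gamma))F_u(t)-O(\xi^2).$$
If $|\Delta_v|>\gamma\kappa$, this holds because $F_v\ge4\gamma^2\kappa^2$ while $F_u=O(1/k)$. If not, it follows from (4) and $\mu_v^2\ge(1-\gamma)\mu_u^2-\xi^2/\gamma$.

By (1), the same inequality holds with $J$ in place of $F$. Match an optimal $k$-set to $S$, fixing their common elements. Lemma 2.4 gives $f_P(S)\ge(1-O(\gamma))\,\mathrm{OPT}-O(k\xi^2)$. □

## 5 Lower Bounds for Regular Models

Both lower bounds use the following models. For a $k$-set $S^*$ and $0<\Delta\le1/\sqrt k$, let $P(S^*,\Delta)$ have a fair label, channel $(\frac12,\frac12+\Delta)$ on $S^*$, and channel $(\frac12,\frac12)$ elsewhere. It is regular for large $k$. Lemma 2.3 gives, with absolute constants,
$$\mathrm{OPT}=\Omega(k\Delta^2),\qquad f_P(S)=O(|S\cap S^*|\,\Delta^2).\tag{6}$$

**Proposition 5.1.** *Fix $\rho\in(0,1]$. For large $k$ and $m\ge k^2$, every algorithm with ratio $\rho$ on regular models, private or not, has error $\Omega(\min\{1,k/n\})$.*

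*Proof.* Choose $S^*$ uniformly, and put $\Delta=\vartheta/\sqrt{\max\{n,k\}}$ for a small constant $\vartheta$. Let $v$ be uniform in $S^*$. By Pinsker's inequality, resetting its channel to $(\frac12,\frac12)$ changes the law of the sample by at most an absolute constant times $\vartheta$ in total variation. After the reset, $v$ is selected with probability at most $k/(m-k+1)$. So $\mathbb E|S\cap S^*|/k$ can be made an arbitrarily small constant, and (6) gives the claim. □

The computational bound uses a hypothesis from Brennan & Bresler (2020). We need it only with polynomial slack.

**Conjecture 5.2** (Bipartite planted clique). *Fix $c>0$. Let $n$ and $m$ be polynomially related, with $t\le n^{1/2-c}$ and $u\le m^{1/2-c}$. Every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing an $n\times m$ matrix of fair bits from one in which a uniformly random $t\times u$ submatrix has been set to all ones.*

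**Theorem 5.3.** *Assume Conjecture 5.2. Fix $\rho\in(0,1]$, $c\in(0,1)$ and $\zeta\in[1,2]$. Let $n=\lfloor k^\zeta\rfloor$ and $m=k^3$. As $k\to\infty$, every polynomial-time $(\varepsilon,0)$-private algorithm with ratio $\rho$ on regular models has error*
$$\Omega\big(\min\{1,\ k^2/n^{3/2+c}\}\big).$$
*In particular, the error is bounded away from zero for every $\zeta<4/3$.*

The idea is to start from a dataset with many more than $k$ informative features. By editing only $k$ records, we can hide all but an arbitrary $k$ of them from an efficient observer. An efficient algorithm must then find many of the $k$ that remain visible. But there are too many choices of the visible set for a purely private algorithm to do so on datasets this close together.

*Proof.* Put $\eta=\min\{1,k^2/n^{3/2+c}\}$. Suppose an algorithm $M$ has error at most $c'\eta$, for a sufficiently small constant $c'>0$ and infinitely many $k$. We use it to distinguish the two cases of Conjecture 5.2 with
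$$t=\lfloor n^{(1-c)/2}\rfloor\le k,\qquad u=\lceil k^{5/4}\rceil.$$
In the planted case, let $R$ and $W$ be the sets of planted rows and columns.

*Step 1: Gaussian entries.* We use a standard transformation (Ma & Wu, 2015). Let $0<\lambda\le1/(10\sqrt{\ln(mn)})$. Let $\varphi_0$ and $\varphi_\lambda$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(\lambda,1)$, conditioned on $|x|\le3\sqrt{\ln(mn)}$. Then $\varphi_\lambda\le2\varphi_0$. Replace each 1 by a draw from $\varphi_\lambda$, and each 0 by a draw from $2\varphi_0-\varphi_\lambda$.

Up to total variation $o(1)$, the columns are now independent given $R$ and $W$. They have law $\mathcal N(\lambda1_R,\mathrm{Id})$ on $W$ and $\mathcal N(0,\mathrm{Id})$ elsewhere. We ignore this $o(1)$ below, along with the $o(1)$ caused by finite precision.

*Step 2: Spreading the planted rows.* Let $A$ be a sum of $d=\lfloor k/t\rfloor$ independent, uniformly random $n\times n$ cyclic shift matrices. Put $A_0=\frac dn\mathbf 1\mathbf 1^\top-A$. This circulant matrix annihilates $\mathbf 1$. Each of its other eigenvalues is a sum of $d$ independent, centered complex numbers of modulus 1. By Hoeffding's inequality, $\|A_0\|_{\rm op}\le\Lambda:=4\sqrt{d\ln n}$ with probability $1-o(1)$. Fix such an $A$.

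Multiply each column by $A_0/\Lambda$, and add independent centered Gaussian noise of covariance $\mathrm{Id}-A_0A_0^\top/\Lambda^2$. Every column again has covariance $\mathrm{Id}$, and unplanted columns still have mean zero. Columns in $W$ have mean $\lambda A_01_R/\Lambda$. Outside the support $R'$ of $A1_R$, every coordinate of this mean equals
$$\mu=\frac{\lambda dt}{n\Lambda},\qquad\text{and}\qquad|R'|\le dt\le k.$$
At the largest allowed $\lambda$, we have $k\mu^2=\Omega(k^2t/(n^2\log^2n))$, which exceeds $\eta$ for large $k$. Choose $\lambda$ so that $k\mu^2=\eta$.

*Step 3: The test.* Choose a uniformly random $k$-set $S^*$, and overwrite its columns with fresh draws from $\mathcal N(\mu\mathbf 1,\mathrm{Id})$. Give each row a fair label. In positive rows, let each feature indicate whether the corresponding entry is positive. In negative rows, use fresh fair bits. Call this dataset $D$. The test accepts if $|M(D)\cap S^*|\ge\vartheta k$, for a small constant $\vartheta>0$.

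*The unplanted case.* Here $D$ is a sample from $P(S^*,\Delta)$, where $\Delta=\Pr[0<\mathcal N(0,1)<\mu]$. So $k\Delta^2$ has order $\eta$. By (6) and the guarantee of $M$, we have $\mathbb E|M(D)\cap S^*|\ge2\vartheta k$ once $c'$ and $\vartheta$ are small enough in terms of $\rho$. The test therefore accepts with probability at least $\vartheta$.

*The planted case.* The sets $S^*$ and $W$ are disjoint with probability at least $1-ku/m=1-o(1)$. Condition on this event, on $R$, and on $U=S^*\cup W$. Then $S^*$ is a uniform $k$-subset of $U$.

Build a second dataset $D'$ from the same centered Gaussian noise, labels and fair bits, but give *every* column of $U$ the mean $\mu\mathbf 1$. The datasets $D$ and $D'$ differ only in the rows $R'$, and $D'$ is independent of $S^*$. A union bound over subsets of $M(D')$ gives
$$\Pr\big[|M(D')\cap S^*|\ge\vartheta k\big]\le2^k(k/u)^{\vartheta k}.$$
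By group privacy, the test accepts with probability at most
$$e^{\varepsilon k}\,2^k\,k^{-\vartheta k/4}=o(1).$$

The test has advantage $\vartheta-o(1)$ for infinitely many $k$, contradicting Conjecture 5.2. □

## 6 Conclusion

Private feature selection for Naive Bayes needs polynomially fewer records than the general greedy analysis suggests. On arbitrary balanced datasets, the gap between pure and approximate privacy is statistical. On samples from a regular model, that gap disappears up to logarithms and a computational one takes its place: under the bipartite planted clique conjecture, efficient pure privacy has sample exponent exactly $4/3$.

Two questions remain. Our computational bounds match in $k$ and $n$, but we have not determined the optimal dependence on $\varepsilon$. We also do not know the efficient sample complexity for models with very rare features, which Theorem 4.1 does not cover.
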